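# RANDOM DEEP NETWORKS GENERATE HARD MANIFOLDS AT CRITICAL REACH

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Must a manifold be engineered in order to have very low curvature and still defeat learning? The known hard curve of reach $\Theta(\sqrt n)$ in the $n$-dimensional cube is assembled from a Gray code and a small-bias set. We show that an untrained neural network also produces hard manifolds of this reach.

Pass a closed $k$-dimensional manifold through a random chaotic network, such as a tanh network, of width $n$ and depth $L$. For $L\to\infty$ with $L\le n/\log^{14}n$, the image is embedded with high probability, its volume is exponential in $kL$, and its reach is

$$(1+o(1))\,\frac{n}{\sqrt{\kappa_*^2\,n+\lambda^2k^2L^2}}$$

for explicit constants $\kappa_*$ and $\lambda$. The first term under the root is the mean-field curvature. The second is absent from mean-field theory and is created by a single neuron at a rare input. In this range of depths, reach is therefore critical exactly when $L=O(\sqrt n)$. At depth $\sqrt n$, learning linear-width one-hidden-layer ReLU networks on the image takes $\tau^2\exp(\Omega(\sqrt n))$ full statistical queries of tolerance $\tau$, even with noise-free labels and a known generator.

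## 1 INTRODUCTION

Reach measures how little a manifold bends and how far it stays from itself (Federer, 1959). A closed manifold in the $n$-dimensional cube has reach $O(\sqrt n)$, so reach of order $\sqrt n$ is the strongest assumption of this kind that data can satisfy.

Even this assumption does not make shallow networks learnable. Kiani et al. (2024) built hard curves of reach $n^\alpha$ for $\alpha<1/2$, and Dewasurendra obtained the critical order $\sqrt n$ with a small-bias code. Both constructions are worst case, and the second is expressly not offered as a model of typical data. This leaves room for the hope that hardness at large reach requires deliberate coding.

We test that hope on a standard random model of a data manifold, the image of a latent manifold under a deep network with Gaussian weights. The mean-field calculation of Poole et al. (2016) predicts that a chaotic network stretches a circle exponentially while its curvature at a typical point stays of order $1/\sqrt n$. The coded curve has the same two features. Reach, however, is decided by the worst point and the worst pair of points, and there are exponentially many candidates. Our question is whether a random network is itself a code in the sense that reach requires.

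It is, up to depth $\sqrt n$. Each layer stretches all tangents by nearly the same factor $\sqrt\chi>1$. Stretching divides the inherited curvature by $\sqrt\chi$, and the activation adds new curvature. The two effects balance at a constant $\kappa_*$ in normalized units. A comparison with a branching process shows that distant parts of the manifold never come close enough to affect the reach.

The balance fails at rare points. The manifold has about $\chi^{kL/2}$ nearly orthogonal tangents. Along one of them, the preactivation of a given neuron changes at a speed $g$ of order $\sqrt{kL}$. That neuron contributes $g^2/n$ to the squared speed, which is negligible, and $g^4/n$ to the squared curvature, which dominates once $L\gg\sqrt n$. We show that this mechanism occurs with the best possible constant and that no other mechanism does better.

**Contributions.**

1. We determine the reach of a random deep generator to first order, for depths up to $n/\log^{14}n$.
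2. We locate a transition at depth $\sqrt n$. Beyond it, mean-field theory still gives the volume exponent and the typical curvature, but gives the wrong order for the reach.
3. We prove that the reach equals the smallest radius of curvature. Bottlenecks play no role.
4. We deduce full-SQ hardness at critical reach when both the manifold and the target are random.

## 2 RELATED WORK

**Geometry of random networks.** Poole et al. (2016) derived the stretch factor $\chi$ and the curvature fixed point in the mean-field limit. Our $\kappa_*$ is their constant, converted from preactivations to activations. Amari et al. (2018) studied the metric and curvature tensor in that limit and pointed to the need for a finite-width analysis. Raghu et al. (2017) and Hanin et al. (2022) bound expected lengths. Buchanan et al. (2021) prove concentration of the ReLU tangent kernel uniformly over a manifold. At a fixed input, fluctuations are governed by the ratio $L/n$ (Hanin & Nica, 2020), whereas we find that reach is governed by $L^2/n$.

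The closest limit theorem is that of Adler et al. (2018), who compute the limiting reach of a manifold embedded by independent copies of one fixed Gaussian field. The normalized volume stays bounded there, so the second term in our formula does not arise. We use the Hermite expansion of a layer's kernel (Daniely et al., 2016) and its interpretation as an offspring law (Liang & Tran-Bach, 2022).

Table 1: Hard manifolds in the cube. The last column omits a factor $\tau^2$.

| Result | Manifold | Reach | Full-SQ lower bound |
|---|---|---|---|
| Kiani et al. (2024) | repeated Gray code | $n^\alpha$, $\alpha<1/2$ | $\exp(\Omega(n^{1-2\alpha}))$ |
| Dewasurendra | small-bias coded curve | $\Theta(\sqrt n)$ | $\exp(\Omega(n))$ |
| This paper | random network | $\Theta(n^\alpha)$, $0<\alpha\le1/2$, sharp constant | $\exp(\Omega(n^{1-\alpha}))$ |

**Hardness of shallow networks.** Our targets are periodic ridge functions, as in Song et al. (2017) and Shamir (2018). We analyze them by the pairwise-independence method of Chen et al. (2022). This step adapts known techniques. The main contribution is the geometric theorem that supplies its hypothesis.

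## 3 SETTING AND MAIN RESULTS

Let $\phi:\mathbb R\to[-1,1]$ be odd and smooth, with its first four derivatives bounded. Fix $\sigma,r>0$ and $\sigma_b\ge0$. Put $q=\sigma^2r^2+\sigma_b^2$ and let $G\sim N(0,q)$. We assume that $r$ is a stable fixed point of the norm map and that the network is chaotic:

$$\mathbb E\phi(G)^2=r^2,\qquad \nu:=\tfrac{\sigma^2}{2}\mathbb E(\phi^2)''(G)\in(-1,1),\qquad \chi:=\sigma^2\mathbb E\phi'(G)^2>1. \tag{1}$$

For example, take $\phi=\tanh$, $\sigma_b=0$ and any $\sigma>1$. A fixed point $r$ exists by continuity. Then $\nu=\mathbb E[G\phi(G)\phi'(G)]/r^2\in(0,1)$, and $\chi>1$ by the strict Gaussian Poincaré inequality.

Fix a connected closed smooth manifold $M_0\subset\mathbb R^{n_0}$ of dimension $k\ge1$ on the sphere $\|x\|_2=r\sqrt{n_0}$. For $\ell\ge1$, set $n_\ell=n$ and

$$F_\ell(x)=\phi(W_\ell x+b_\ell),\qquad X_\ell=F_\ell\circ\dots\circ F_1,\qquad M_\ell=X_\ell(M_0)\subset[-1,1]^n.$$

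All entries are independent, with law $N(0,\sigma^2/n_{\ell-1})$ in $W_\ell$ and $N(0,\sigma_b^2)$ in $b_\ell$. Rescaling to $[0,1]^n$ only halves all lengths. Define

$$\kappa_*^2=\frac{3\sigma^4\,\mathbb E\phi''(G)^2}{\chi(\chi-1)},\qquad \lambda=\frac{\sigma^2\|\phi''\|_\infty\log\chi}{\chi}.$$

The reach of a set is the largest distance below which every point has a unique nearest point in the set.

**Theorem 1** (Reach of a random generator)**.** *Let $L=L(n)\to\infty$ with $L\le n/\log^{14}n$. With probability $1-o(1)$:*

1. *$X_L$ embeds $M_0$, and $\operatorname{vol}_k(M_L)=n^{k/2}\chi^{(1+o(1))kL/2}$.*
2. *For all $z$ outside an $o(1)$ fraction of $M_0$, every geodesic through $X_L(z)$ has radius of curvature $(1+o(1))\sqrt n/\kappa_*$ at that point.*
3. *The reach equals the smallest radius of curvature of a geodesic, and*

$$\operatorname{reach}(M_L)=(1+o(1))\,\frac{n}{\sqrt{\kappa_*^2\,n+\lambda^2k^2L^2}}.$$

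A full statistical query (SQ) is a function $\xi(x,y)\in[-1,1]$ of the input and the label. It is answered by $\mathbb E\xi$ up to an additive error $\tau$. Let $\mathcal D_n$ be either the image under $X_L$ of the uniform law on $M_0$, or the uniform law on $M_L$.

**Theorem 2** (Hardness on the random manifold)**.** *There is a class $\mathcal H_n$ of one-hidden-layer ReLU networks, with width, weights and biases $O(n)$ and values in $[-1,1]$ on the cube, for which the following holds. For $L$ as in Theorem 1, with probability $1-o(1)$, every SQ algorithm of tolerance $\tau\le1$ that learns $\mathcal H_n$ under $\mathcal D_n$ from noise-free labels, to squared error $1/16$ with probability $2/3$, makes at least*

$$\tau^2\chi^{(1-o(1))kL/2}$$

*queries. The algorithm may know the generator and may output any hypothesis.*

**Corollary 3** (Critical reach without a code)**.** *For $0<\alpha\le1/2$, depth $\lceil n^{1-\alpha}\rceil$ gives, with probability $1-o(1)$, reach $\Theta(n^\alpha)$ and an SQ lower bound $\tau^2\exp(\Omega(n^{1-\alpha}))$.*

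## 4 ONE RANDOM LAYER

From now on, we measure lengths in layer $\ell$ with $\langle x,y\rangle=x^\top y/n_\ell$ and $|x|^2=\langle x,x\rangle$. This divides the reach by $\sqrt n$. Let $d_\ell$ be geodesic distance on $M_\ell$. For a unit tangent $v$ at $x$, let $a=\mathrm{II}_x(v,v)$ be the acceleration of the corresponding geodesic, and let $\kappa_\ell$ be the largest $|a|$ on $M_\ell$. Products of vectors are coordinatewise. Constants may depend on the fixed data of Section 3, and $n$ is large. Put

$$H=L+\log n,\qquad J=\lceil\log^2n\rceil,\qquad \varepsilon=\log^{-3}n,\qquad K=1+L/\sqrt n.$$

Then $J^2\sqrt{H/n}=O(\varepsilon)$, $J\varepsilon=o(1)$ and $H/\sqrt n\le K=o(\sqrt n)$.

### 4.1 UNIFORM CONCENTRATION

**Lemma 4** (Concentration on a small set)**.** *Let $\mathcal A$ be a subset of the unit ball with an $n^{-10}$-net of size $e^{O(H)}$. Let $(W,b)$ be a layer independent of $\mathcal A$, and write $h(x)=Wx+b$. Fix finitely many bounded Lipschitz functions $\psi:\mathbb R^2\to\mathbb R$. With probability at least $1-n^{-2}$, every vector $u$ satisfies $|Wu|\le3\sigma|u|$, and the following hold for all $x,y,u,v\in\mathcal A$.*

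*(a) If each of $p,\tilde p$ is one of the functions $1$, $t$, $\min(t^2,J)$, then*

$$\frac1n\sum_i\psi(h_i(x),h_i(y))\,p((Wu)_i)\,\tilde p((Wv)_i)$$

*is within $O(\varepsilon)$ of its expectation.*

*(b) $\|W(u-v)\|_\infty\le C\sqrt H\,|u-v|+1$.*

*(c) $\sum_i((Wu)_i^2-J)_+\le CH$.*

Appendix A proves this by a net argument. We apply it to the set $\mathcal A_\ell$ consisting of zero and the points, unit tangents, unit chords, and scaled accelerations $a/(1+|a|)$ of $M_\ell$.

### 4.2 CHORDS AND TANGENTS

Let $D=2q/\sigma^2$. For $s\in[0,2D]$, define

$$\Psi(s)=\mathbb E(\phi(G)-\phi(G'))^2,$$

where $G,G'$ are jointly Gaussian with law $N(0,q)$ and correlation $1-s/D$. Extend $\Psi$ as a constant beyond $2D$. This is the mean-field map for squared distances. Appendix B shows that it is nondecreasing and is strictly concave on $[0,D]$, with $\Psi(0)=0$, $\Psi'(0)=\chi$ and $\Psi(D)\le D$.

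**Proposition 5** (All chords follow the mean field)**.** *There is a constant $c_0>0$ such that, with probability $1-o(1)$, the following hold for every $\ell<L$. The conclusions of Lemma 4 hold for $\mathcal A_\ell$ and the layer $F=F_{\ell+1}$. For all $x,y\in M_\ell$ and every unit tangent $v$ at $x$,*

$$|x|^2=r^2+O(\varepsilon),\qquad\langle x,v\rangle=O(\varepsilon),\qquad|dF_xv|^2=\chi+O(\varepsilon), \tag{2}$$

$$|F(x)-F(y)|^2=(1+O(\varepsilon))\,\Psi(|x-y|^2)\ge\min(|x-y|^2,c_0^2). \tag{3}$$

The proof is in Appendix B. We work on this event from now on. Each layer is then an embedding that multiplies the length of every path by $\sqrt\chi+O(\varepsilon)$.

## 5 CURVATURE ALONG A TRAJECTORY

A point of $M_0$ and a tangent direction determine a *trajectory*. It consists of the images $x_\ell\in M_\ell$, the normalized image tangents $v_\ell$, and their accelerations $a_\ell$. Write

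$$h_\ell=W_\ell x_{\ell-1}+b_\ell,\qquad e_\ell=((W_\ell v_{\ell-1})^2-J)_+,\qquad S_\ell=\sum_ie_{\ell,i}.$$

The *excess* $e_\ell$ records the neurons whose preactivations change unusually fast.

**Proposition 6** (Curvature is mean field plus excess)**.** *Let $R\ge1$. Uniformly over trajectories with $S_\ell\le R\sqrt n$ for all $\ell\le L$, we have $|a_\ell|\le CR$ for all $\ell\le L$, and*

$$|a_L|^2=\kappa_*^2+\sum_{\ell=1}^L\chi^{\ell-L-2}\,|\phi''(h_\ell)e_\ell|^2+o(R^2). \tag{4}$$

Appendix C gives the calculation. By Lemma 4(c), the value $R=CK$ works for every trajectory. Hence

$$\kappa_\ell\le CK\qquad(\ell\le L). \tag{5}$$

Most points have no excess. Fix $z\in M_0$. Given the earlier layers, the maximum of $(W_\ell v)_i^2/\sigma^2$ over unit tangents $v$ at $X_{\ell-1}(z)$ is chi-squared with $k$ degrees of freedom. A union bound shows that all excesses over $z$ vanish, except with probability $nLe^{-cJ}=o(1)$. By Markov's inequality, with probability $1-o(1)$ they vanish over all but an $o(1)$ fraction of $M_0$. There, (4) with $R=1$ gives $|a_L|=\kappa_*+o(1)$. In particular,

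$$\kappa_L\ge\kappa_*-o(1). \tag{6}$$

## 6 BOTTLENECKS DO NOT LIMIT THE REACH

On a unit-speed curve $\gamma$ of curvature at most $\kappa$, the tangent turns through an angle at most $\kappa t$ in time $t$. Therefore

$$\langle\gamma(t)-\gamma(0),\gamma'(0)\rangle\ge\frac{\sin\kappa t}{\kappa}\qquad(0\le t\le\pi/\kappa). \tag{7}$$

**Lemma 7** (Microscopic separation)**.** *For $\ell\le L$ and $x,y\in M_\ell$, we have $|x-y|\ge(1-\varepsilon)\min(d_\ell(x,y),1/n)$.*

*Proof.* For $\ell=0$, use (7) and compactness. Let $\ell\ge1$. If $d_\ell(x,y)\le2\sqrt\chi/n$, the claim follows from (5) and (7). Otherwise the preimages in $M_{\ell-1}$ have geodesic distance at least $1/n$. By induction their chord has length at least $(1-\varepsilon)/n$, and (3) preserves this bound. □

To pass to constant scales, put $\beta=\kappa_*^2/6$ and $\Phi(t)=(1-e^{-\beta t})/\beta$. Appendix D proves that

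$$\Phi(t)\le\min(t,D),\qquad\Psi(\Phi(t))\ge\Phi(\chi t). \tag{8}$$

**Lemma 8** (Macroscopic separation)**.** *Fix $t_0>0$. Uniformly over $0<t\le t_0$, every pair in $M_L$ with $d_L(x,y)^2\ge t$ satisfies $|x-y|^2\ge(1-o(1))\Phi(t)$.*

*Proof.* Let $j=\min(J,L)$. Since $J\varepsilon=o(1)$, the preimages in $M_{L-j}$ have squared geodesic distance at least $(1-o(1))t\chi^{-j}$. Their squared chord obeys a bound of the same form. If $j=J$, this is Lemma 7, because $t\chi^{-J}\le n^{-2}$. If $j=L$, it holds because $M_0$ is fixed and $t\chi^{-L}\to0$.

Suppose a squared chord is at least $\theta\Phi(u)$ with $\theta\le1$. By (3), (8), and the monotonicity and concavity of $\Psi$, its image under one layer is at least $(1-C\varepsilon)\theta\Phi(\chi u)$. Apply this $j$ times, starting from $u=t\chi^{-j}$. □

**Proposition 9** (Reach is local)**.** *In normalized units, $\operatorname{reach}(M_L)=1/\kappa_L$.*

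*Proof.* We use Proposition 2.3 and Theorem 3.4 of Aamari et al. (2019). The reach of a closed submanifold is at most its smallest radius of curvature. If the inequality is strict, there are points $x,y$ at distance twice the reach that are both nearest to their midpoint.

Such a pair would satisfy $|x-y|<2/\kappa_L$ and $y-x\perp T_xM_L$. By (7), orthogonality forces $d_L(x,y)\ge\pi/\kappa_L$. Since $\Phi(t)/t$ decreases, Lemma 8 and (6) give

$$\kappa_L^2|x-y|^2\ge(1-o(1))\,\kappa_L^2\,\Phi(\pi^2/\kappa_L^2)\ge6(1-e^{-\pi^2/6})-o(1)>4.8.$$

This contradicts $|x-y|<2/\kappa_L$. □

## 7 ONE NEURON SETS THE LARGEST CURVATURE

It remains to maximize (4). The upper bound rests on the fact that the last layers share one budget of excess.

**Lemma 10** (Upper bound)**.** *With probability $1-o(1)$, $\kappa_L^2\le\kappa_*^2+\lambda^2k^2L^2/n+o(K^2)$.*

*Proof.* Fix an integer $j_0\ge1$ and $\delta\in(0,1)$. Condition on the first $m=L-j_0$ layers. The map $X_m$ is $(\chi+C\varepsilon)^{L/2}$-Lipschitz for geodesic distances. Parallel transport along a unit-speed geodesic of $M_m$ moves a unit tangent at speed at most $\kappa_m\le CK$. Hence the unit tangent bundle of $M_m$ has an $n^{-j_0-2}$-net, for the distance $|x-x'|+|v-v'|$, of size

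$$n^{O(j_0)}(\chi+C\varepsilon)^{kL/2}.$$

Let $\mu=1/(2\sigma^2(1+\delta))$ and $S=\sum_{\ell>m}S_\ell$. For the trajectory through a net point, applying (10) of Appendix A one layer at a time gives $\mathbb Ee^{\mu S}\le2^{j_0}$. By a union bound, with probability $1-o(1)$ every net point satisfies

$$S\le(1+2\delta)\sigma^2kL\log\chi+J.$$

Each step $(x_{\ell-1},v_{\ell-1})\mapsto(x_\ell,v_\ell)$ is $C\sqrt n$-Lipschitz, and $S_\ell$ is a $Cn$-Lipschitz function of $v_{\ell-1}$. The same bound, increased by one, therefore holds for all trajectories.

The last $j_0$ terms of the sum in (4) total at most $\|\phi''\|_\infty^2S^2/(\chi^2n)$. The others total $O(\chi^{-j_0}K^2)$ by Lemma 4(c). This proves the claim with an extra error $O((\delta+\chi^{-j_0})K^2)$, and $\delta,j_0$ were arbitrary. □

For the lower bound, a neuron must move fast at the moment when its preactivation is near a maximum of $|\phi''|$. Fast motion provides that moment, because the preactivation sweeps through a long interval. We need many arcs on which to look for it.

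**Lemma 11** (Nearly orthogonal arcs)**.** *Suppose $L\ge n^{1/3}$. The first $L-1$ layers determine unit-speed arcs $\gamma_1,\dots,\gamma_N:[-1,1]\to M_{L-1}$ with $\log N=(1+o(1))\frac{kL}2\log\chi$ such that, uniformly over $t$ and $i\ne j$,*

$$|\gamma_j'(t)-\gamma_j'(0)|\le C\sqrt{|t|}+o(1),\qquad\langle\gamma_i'(0),\gamma_j'(0)\rangle=o(1). \tag{9}$$

The proof is in Appendix E.

**Lemma 12** (Lower bound)**.** *With probability $1-o(1)$, $\kappa_L^2\ge\kappa_*^2+\lambda^2k^2L^2/n-o(K^2)$.*

*Proof.* For $L<n^{1/3}$, this is (6). Otherwise condition on the first $L-1$ layers. Let

$$u_j(t)=(W_L\gamma_j(t)+b_L)_1,\qquad g_*=\sigma\sqrt{2\log N}.$$

The Gaussians $u_j'(0)$ have variance $\sigma^2$ and pairwise correlations $o(1)$. Slepian's inequality compares them with an equicorrelated family and gives, with probability $1-o(1)$, an index $j$ with $u_j'(0)\ge(1-o(1))g_*$.

By (2), each pair $(u_i'(0),u_i(0))$ has covariance $\operatorname{diag}(\sigma^2,q)+O(\varepsilon)$. By a union bound, with probability $1-o(1)$,

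$$u_i'(0)^2/\sigma^2+u_i(0)^2/q\le(2+o(1))\log N\qquad\text{for all }i.$$

Thus the chosen index also has $u_j(0)=o(g_*)$.

Fix a small $\delta>0$. Since $H=O(g_*^2)$, Lemma 4(b) and (9) give $u_j'(t)\ge(1-C\sqrt\delta)g_*$ for $|t|\le\delta$. On this interval, $u_j$ therefore takes every value in $[-\delta g_*/4,\delta g_*/4]$. Choose a fixed $h^*$ with $|\phi''(h^*)|\ge(1-\delta)\|\phi''\|_\infty$. As $g_*\to\infty$, some $|t|\le\delta$ has $u_j(t)=h^*$.

The trajectory through $(\gamma_j(t),\gamma_j'(t))$ has $h_{L,1}=h^*$. Since $J=o(L)$, it also has $e_{L,1}\ge(1-C\sqrt\delta)\sigma^2kL\log\chi$. Keep only this coordinate in the sum in (4), and let $\delta\to0$. □

*Proof of Theorem 1.* Proposition 5 gives the first claim, and Section 5 gives the second. The quantity $\kappa_*^2+\lambda^2k^2L^2/n$ has order $K^2$, so Lemmas 10 and 12 show that it equals $(1+o(1))\kappa_L^2$. Apply Proposition 9 and multiply lengths by $\sqrt n$. □

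## 8 FULL-SQ HARDNESS ON THE RANDOM MANIFOLD

Let $\Lambda$ be a triangular wave of period one and range $[-1,1]$. Define

$$f_{w,\theta}(x)=\Lambda(w^\top x+\theta),\qquad\mathcal H_n=\{f_{w,\theta}:\|w\|_2\le2\sqrt n,\ \theta\in[0,1]\}.$$

On the cube, the argument of $\Lambda$ has absolute value at most $2n+1$. One ReLU for each breakpoint in that range gives the required architecture.

*Proof of Theorem 2.* Let $X,X'\sim\mathcal D_n$ be independent. If $d_L(X,X')\le1$, their preimages in $M_0$ are within geodesic distance $(\chi-C\varepsilon)^{-L/2}$. This has probability at most $\eta=\chi^{-(1-o(1))kL/2}$. The bound holds for both choices of $\mathcal D_n$, whose densities differ by a factor $e^{O(\varepsilon L)}$. For all other pairs, Lemma 8 gives $\|X-X'\|_2^2\ge cn$.

Draw $w\sim N(0,I_n)$ and an independent uniform $\theta\in[0,1]$. Then $f=f_{w,\theta}$ lies in $\mathcal H_n$ with probability $1-o(1)$. Modulo one, $w^\top x+\theta$ is uniform and independent of $w^\top(x'-x)$. The latter has Fourier coefficients $\exp(-2\pi^2j^2\|x-x'\|_2^2)$, $j\in\mathbb Z$. For a separated pair, $(f(x),f(x'))$ is thus within $e^{-cn}$ of uniform on $[-1,1]^2$ in total variation.

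Let $Y$ be an independent uniform label in $[-1,1]$. For a query $\xi$, put $\bar\xi(x,y)=\xi(x,y)-\mathbb E_Y\xi(x,Y)$. Since $L=o(n)$,

$$\mathbb E_f\big(\mathbb E_X\bar\xi(X,f(X))\big)^2=\mathbb E_{X,X'}\mathbb E_f\big[\bar\xi(X,f(X))\,\bar\xi(X',f(X'))\big]\le C(\eta+e^{-cn})=O(\eta).$$

Fix the learner's coins and answer each of its $Q$ queries by $\mathbb E\xi(X,Y)$. The queries and the output $\hat f$ then do not depend on $f$. By Chebyshev's inequality, all answers are valid except with probability $O(Q\eta/\tau^2)$.

Clip $\hat f$ to $[-1,1]$. Its squared error against $Y$ is at least $1/3$. The same moment bound for $\xi=(\hat f(x)-y)^2/4$ shows that its error against $f$ exceeds $1/16$ except with probability $O(\eta)$. Averaging over the coins gives $2/3-o(1)\le O(Q\eta/\tau^2)$, which is the claim. □

## 9 DISCUSSION AND LIMITATIONS

Hardness at critical reach is not peculiar to designed manifolds. At every depth $\log n\ll L\le C\sqrt n$, a random chaotic generator has reach $\Theta(\sqrt n)$ and superpolynomial SQ complexity.

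Coding still gives a better exponent. The manifold $M_L$ splits into $n^{O(1)}\chi^{(1+o(1))kL/2}$ cells of any prescribed inverse-polynomial diameter. The interpolation argument of Kiani et al. (2024) learns $\mathcal H_n$ from a comparable number of examples. In our range of depths, a random generator of critical reach therefore always admits a learner using $\exp(O(\sqrt n))$ examples, and it cannot match the $\exp(\Omega(n))$ bound for the coded curve. The difference is that no single coordinate of the coded curve carries a noticeable share of its curvature.

We do not treat depths above $n/\log^{14}n$, growing intrinsic dimension, nonsmooth activations, or trained generators. The learning bound concerns SQ algorithms only, and we prove no cryptographic analogue. Under Gaussian inputs, lattice methods can learn noise-free periodic neurons (Song et al., 2021).

### Reproducibility statement

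The results are theoretical. Their proofs are contained in Sections 4–8 and Appendices A–E. The standard probabilistic inequalities we use can be found in Vershynin (2018).

## REFERENCES

E. Aamari, J. Kim, F. Chazal, B. Michel, A. Rinaldo, and L. Wasserman. Estimating the reach of a manifold. *Electronic Journal of Statistics*, 13(1):1359–1399, 2019.

R. J. Adler, S. R. Krishnan, J. E. Taylor, and S. Weinberger. Convergence of the reach for a sequence of Gaussian-embedded manifolds. *Probability Theory and Related Fields*, 171, 2018.

S. Amari, R. Karakida, and M. Oizumi. Statistical neurodynamics of deep networks: Geometry of signal spaces. arXiv:1808.07169, 2018.

S. Buchanan, D. Gilboa, and J. Wright. Deep networks and the multiple manifold problem. In *ICLR*, 2021.

S. Chen, A. Gollakota, A. R. Klivans, and R. Meka. Hardness of noise-free learning for two-hidden-layer neural networks. In *NeurIPS*, 2022.

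A. Daniely, R. Frostig, and Y. Singer. Toward deeper understanding of neural networks: The power of initialization and a dual view on expressivity. In *NeurIPS*, 2016.

P. Dewasurendra. Coded manifolds preserve neural hardness at critical reach. Manuscript.

H. Federer. Curvature measures. *Transactions of the American Mathematical Society*, 93(3):418–491, 1959.

B. Hanin, R. Jeong, and D. Rolnick. Deep ReLU networks preserve expected length. In *ICLR*, 2022.

B. Hanin and M. Nica. Products of many large random matrices and gradients in deep neural networks. *Communications in Mathematical Physics*, 376, 2020.

B. T. Kiani, J. Wang, and M. Weber. Hardness of learning neural networks under the manifold hypothesis. In *NeurIPS*, 2024.

T. Liang and H. Tran-Bach. Mehler's formula, branching process, and compositional kernels of deep neural networks. *Journal of the American Statistical Association*, 117, 2022.

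B. Poole, S. Lahiri, M. Raghu, J. Sohl-Dickstein, and S. Ganguli. Exponential expressivity in deep neural networks through transient chaos. In *NeurIPS*, 2016.

M. Raghu, B. Poole, J. Kleinberg, S. Ganguli, and J. Sohl-Dickstein. On the expressive power of deep neural networks. In *ICML*, 2017.

O. Shamir. Distribution-specific hardness of learning neural networks. *Journal of Machine Learning Research*, 19, 2018.

L. Song, S. Vempala, J. Wilmes, and B. Xie. On the complexity of learning neural networks. In *NeurIPS*, 2017.

M. J. Song, I. Zadik, and J. Bruna. On the cryptographic hardness of learning single periodic neurons. In *NeurIPS*, 2021.

R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

## A CONCENTRATION FOR ONE LAYER

We prove Lemma 4. The operator norm bound is the standard one for Gaussian matrices, and it fails with probability $e^{-\Omega(n)}$. It implies $\|Wu\|_\infty\le3\sigma\sqrt n\,|u|$.

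For fixed arguments, the summands in (a) are independent and have subexponential norm $O(J^2)$. For any constant $C'$, Bernstein's inequality bounds the deviation by $O(J^2\sqrt{H/n})=O(\varepsilon)$, except with probability $e^{-C'H}$. For fixed $u,v$, the Gaussian tail bound gives $\|W(u-v)\|_\infty\le C\sqrt H|u-v|$ with the same failure probability.

For (c), fix $0<\mu<1/(2\sigma^2)$ and $|u|\le1$. We have $e^{\mu(t^2-J)_+}\le1+e^{-\mu J}e^{\mu t^2}$ for every real $t$. Thus, for large $n$,

$$\mathbb E\exp\Big(\mu\sum_i((Wu)_i^2-J)_+\Big)\le(1+C_\mu e^{-\mu J})^n\le2. \tag{10}$$

Markov's inequality gives (c) for fixed $u$, again except with probability $e^{-C'H}$.

Take $C'$ large and apply a union bound over quadruples of net points. On the operator norm event, the quantities in (a)–(c) and the expectations in (a) are $O(n^2)$-Lipschitz in their arguments. The bounds therefore extend from the net to $\mathcal A$.

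## B THE CHORD INDUCTION

We use Gaussian interpolation in the following form. If the second derivatives of $\Theta$ grow at most polynomially, the mean of $\Theta$ under a centered Gaussian law is a Lipschitz function of the covariance matrix, on bounded sets.

**The distance map.** If $G,G'$ have correlation $\rho$, the Hermite expansion of $\phi$ gives

$$P(\rho):=\frac{\sigma^2\,\mathbb E\phi(G)\phi(G')+\sigma_b^2}{q}=\sum_{j\ge0}p_j\rho^j,\qquad\Psi(s)=D\big(1-P(1-s/D)\big). \tag{11}$$

Here $p_j\ge0$, $P(1)=1$, $P'(1)=\chi$ and $P''(1)=\sigma^2q\,\mathbb E\phi''(G)^2$. Oddness of $\phi$ gives $p_j=0$ for even $j\ge2$, and $\chi>1$ forces $p_j>0$ for some $j\ge3$. The properties of $\Psi$ listed in Section 4.2 follow. Choose $c_0\le1$ so that $\Psi(s)\ge\frac{1+\chi}2s$ on $[0,c_0^2]$.

**The hypotheses.** To prove Proposition 5, we show by induction that the operator norm bound holds in the first $\ell$ layers and that

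$$|X_\ell(z)-X_\ell(z')|\ge\min(|z-z'|,c_0)\qquad(z,z'\in M_0), \tag{12}$$

$$\big||x|^2-r^2\big|\le C_1\varepsilon,\qquad\big||x|^2-|y|^2\big|\le C_2\varepsilon|x-y|\qquad(x,y\in M_\ell). \tag{13}$$

All of this holds at $\ell=0$.

**The net.** In Euclidean norms, the first three derivatives of $F_j$ are bounded by a constant for $2\le j\le\ell$, and by a power of $n$ for $j=1$. The chain rule bounds the first three derivatives of $X_\ell$ on $\mathbb R^{n_0}$ by $e^{O(H)}$. By (12), $dX_\ell$ does not shrink tangents of $M_0$. The points, unit tangents and accelerations of $M_\ell$ are therefore $e^{O(H)}$-Lipschitz functions on the unit tangent bundle of $M_0$.

For chords, put $u=(z'-z)/|z'-z|$. The vector

$$\frac{X_\ell(z')-X_\ell(z)}{|z'-z|}=\int_0^1dX_\ell(z+t(z'-z))\,u\,dt$$

has norm at least $c_0/2$ and is an $e^{O(H)}$-Lipschitz function of $(z,z',u)$. All these parameters range over bounded sets of fixed dimension. Hence $\mathcal A_\ell$ has an $n^{-10}$-net of size $e^{O(H)}$. Lemma 4 applies to the next layer $F$, with constants that do not depend on $\ell$, $C_1$ or $C_2$.

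**Distances.** Let $x\ne y$ lie in $M_\ell$. Put $t=|x-y|$ and $u=(y-x)/t$. The divided difference $\phi[\alpha,\alpha']=\int_0^1\phi'(\alpha+\theta(\alpha'-\alpha))\,d\theta$ is bounded and Lipschitz. Let $g=(Wu)_1$ and $\bar h=h_1((x+y)/2)$. Lemma 4(a) gives

$$\frac{|F(x)-F(y)|^2}{t^2}=\mathbb E\big[g^2\,\phi[\bar h-tg/2,\bar h+tg/2]^2\big]+O(\varepsilon).$$

By (13), $\operatorname{Cov}(\bar h,g)=\sigma^2(|y|^2-|x|^2)/(2t)=O(\varepsilon)$ and $\operatorname{Var}\bar h=q-\sigma^2t^2/4+O(\varepsilon)$. Without these errors, the expectation would equal $\Psi(t^2)/t^2$. The second derivatives of the integrand are $O(1+g^2)$ uniformly in $t\le2$, so interpolation changes its mean by $O(\varepsilon)$. If $t^2>2D$, then $t^2=2D+O(\varepsilon)$, and we instead compare $(h_1(x),h_1(y))$ directly with $(G,-G)$.

The ratio $\Psi(t^2)/t^2$ is bounded below for $t\le2$. This proves (3), and hence (12) at level $\ell+1$.

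**Norms.** Let $V(s)$ be the mean of $\phi^2$ under $N(0,\sigma^2s+\sigma_b^2)$. Then $V(r^2)=r^2$ and $V'(r^2)=\nu$. Lemma 4(a), applied to $\phi^2$ and to its divided difference, gives

$$|F(x)|^2=V(|x|^2)+O(\varepsilon),\qquad|F(y)|^2-|F(x)|^2=V(|y|^2)-V(|x|^2)+O(\varepsilon t).$$

The constants here do not depend on $C_1,C_2$, and $V$ is a contraction near $r^2$. The first bound in (13) therefore propagates if $C_1$ is large. If $C_2$ is large, the second propagates for pairs with $|F(x)-F(y)|\ge t$. Every other pair has $|F(x)-F(y)|\ge c_0$ by (3). For those pairs the second bound follows from the first once $C_2\ge2C_1/c_0$.

This completes the induction, with total failure probability at most $L/n^2$. Letting $y\to x$ in (13) and (3) gives (2).

## C THE CURVATURE RECURSION

We prove Proposition 6. Consider one step $(x,v,a)\mapsto(x^+,v^+,a^+)$ and drop the layer index. Put

$$g=Wv,\qquad\zeta=1+\langle x,a\rangle,\qquad B=1+|a|+S/\sqrt n.$$

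The image of the geodesic has acceleration $A=A_0+A_1$, where

$$A_0=\phi'(h)\,Wa+\phi''(h)\min(g^2,J),\qquad A_1=\phi''(h)\,e.$$

The vector $a^+$ is the normal part of $A$ divided by $|dF_xv|^2=\chi+O(\varepsilon)$. Below, $u$ is any unit tangent at $x$.

**The excess decouples.** For every vector $y$, we have $|\langle A_1,y\rangle|\le CS\|y\|_\infty/n$. Lemma 4(b) gives $\|A_0\|_\infty\le C(\sqrt H+J)B$ and $\|dF_xu\|_\infty\le C\sqrt H$. Also $\|x^+\|_\infty\le1$. Hence

$$\langle A_1,A_0\rangle=O(\varepsilon B^2),\qquad\langle A_1,dF_xu\rangle=O(\varepsilon B),\qquad\langle A_1,x^+\rangle=O(\varepsilon B).$$

**The remainder is Gaussian.** We compute $|A_0|^2$ up to $O(\varepsilon B^2)$, and $\langle A_0,dF_xu\rangle$ and $\langle A_0,x^+\rangle$ up to $O(\varepsilon B)$. At this accuracy, Lemma 4(a) replaces each by its mean over one row. In that mean we may drop the truncation, which acts with probability $e^{-cJ}$. By (2), we may also replace $x$ by its normal part.

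Since $a$ is normal, the pair $(h,Wa)$ is now independent of $(g,Wu)$. Moreover, $\operatorname{Cov}(h,Wa)=\sigma^2(\zeta-1)$ and $\operatorname{Var}h=q+O(\varepsilon)$. The integrand of $\langle A_0,dF_xu\rangle$ is odd in $(g,Wu)$, so it has mean zero. Gaussian integration by parts gives, with all functions evaluated at $h$,

$$\begin{aligned}
\mathbb E[\phi'^2(Wa)^2]&=\sigma^2|a|^2\,\mathbb E\phi'^2+\sigma^4(\zeta-1)^2\,\mathbb E(\phi'^2)'',\\
2\,\mathbb E[\phi'\phi''\,(Wa)\,g^2]&=\sigma^4(\zeta-1)\,\mathbb E(\phi'^2)'',\\
\mathbb E[\phi''^2g^4]&=3\sigma^4\,\mathbb E\phi''^2,\\
\mathbb E[\phi\phi'\,Wa+\phi\phi''g^2]&=(\zeta-1)\nu+(\nu-\chi)+O(\varepsilon B).
\end{aligned}$$

The two terms containing $(\phi'^2)''$ sum to a bounded multiple of $\zeta(\zeta-1)$, and $|\zeta-1|\le B$. The tangential part of $A$ has norm $O(\varepsilon B)$. Consequently,

$$|a^+|^2=\frac{|a|^2}{\chi}+\Big(1-\frac1\chi\Big)\kappa_*^2+\frac{|\phi''(h)e|^2}{\chi^2}+O(|\zeta|B+\varepsilon B^2),\qquad\zeta^+=\frac\nu\chi\,\zeta+O(\varepsilon B). \tag{14}$$

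**Iteration.** Initially $|a_0|=O(1)$, and $\zeta_0=0$ because $M_0$ lies on a sphere. At every step, $|\phi''(h)e|\le CS/\sqrt n\le CR$. Both recursions in (14) contract. Choosing first $C_3$ and then $C_4$ large, induction gives $|a_\ell|\le C_3R$ and $|\zeta_\ell|\le C_4\varepsilon R$ for large $n$. The error in the first recursion is then $O(\varepsilon R^2)$. Summing the geometric series gives (4), with error $O(\varepsilon R^2+\chi^{-L})$.

## D THE BRANCHING COMPARISON

We prove (8). Let $I$ be an integer random variable with the law $(p_j)$ from (11). Then $\mathbb EI=\chi$, and

$$m:=\beta D=\frac{P''(1)}{\chi(\chi-1)}=\frac{\mathbb EI^2-\chi}{\chi^2-\chi}\ge1.$$

Thus $\Phi\le1/\beta\le D$. The bound $\Phi(t)\le t$ is immediate.

Let $Y_1,Y_2,\dots$ be independent of each other and of $I$, each equal to $m$ with probability $1/m$ and to zero otherwise. Then $1-\Phi(t)/D=\mathbb Ee^{-tY_1/D}$. The sum $U=Y_1+\dots+Y_I$ satisfies

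$$\mathbb EU=\chi,\qquad\mathbb EU^2=\chi m+P''(1)=m\chi^2.$$

The function $\omega(u)=(1-e^{-u})/u=\int_0^1e^{-\theta u}d\theta$ is convex. By (11) and Jensen's inequality under the law reweighted by $U/\chi$,

$$\Psi(\Phi(t))=D\,\mathbb E(1-e^{-tU/D})=t\,\mathbb E[U\omega(tU/D)]\ge\chi t\,\omega(tm\chi/D)=\Phi(\chi t).$$

## E NEARLY ORTHOGONAL ARCS

We prove Lemma 11.

**Distances converge.** By strict concavity, $\Psi$ has a unique fixed point $s_*\in(0,D]$, and $0\le\Psi'(s_*)<1$. Choose an interval around $s_*$ on which $\Psi$ is a contraction. To the left of this interval, $(1+c)s\le\Psi(s)\le s_*$. The iteration $s\mapsto(1+O(\varepsilon))\Psi(s)$ in (3) therefore has two properties. An orbit that starts in $[0,s_*]$ stays below $s_*+O(\varepsilon)$. If such an orbit is at least $n^{-3}$ at some step, it enters the interval within $O(\log n)$ further steps and equals $s_*+o(1)$ after $J$ further steps.

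**The arcs.** Let $m=L-1-J$. In a fixed small geodesic ball of $M_0$, choose $N=\Theta((\chi-C\varepsilon)^{km/2})$ points with mutual geodesic distances at least $(\chi-C\varepsilon)^{-m/2}$. Since $J=o(L)$, this $N$ has the required size. The images in $M_m$ are $1$-separated for $d_m$.

Through each image, draw a geodesic extending $2\chi^{-J/2}$ in both directions. If the ball is small enough, the preimages of all these segments lie in a subset of $M_0$ of diameter at most $\sqrt{s_*}$. The next $J$ layers stretch the segments by $(1+o(1))\chi^{J/2}$. Parametrize their images in $M_{L-1}$ by arclength from the images of their centers, and restrict to $[-1,1]$. These are the arcs $\gamma_j$.

**Tangents along one arc.** By (5), any two unit tangents of one segment in $M_m$ differ by $o(1)$. Let $v,v'$ be unit tangents at points $x,y$ of some layer. Lemma 4(a), (2) and Gaussian interpolation give

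$$\langle dF_xv,dF_yv'\rangle=\chi\langle v,v'\rangle+O(|x-y|+\varepsilon).$$

One layer thus changes the inner product of the normalized tangents by $O(|x-y|+\varepsilon)$. For $i\le J$, the preimages of $\gamma_j(0)$ and $\gamma_j(t)$ in $M_{L-1-i}$ are within $2|t|\chi^{-i/2}$ of each other. Summing over the $J$ layers gives

$$1-\langle\gamma_j'(t),\gamma_j'(0)\rangle\le C|t|+O(J\varepsilon)+o(1).$$

This is the first bound in (9).

**Tangents on different arcs.** By Lemma 7, points on different segments in $M_m$ are at least $1/(2n)$ apart. By the first paragraph, every squared distance between a point of $\gamma_i$ and a point of $\gamma_j$, $i\ne j$, is therefore $s_*+o(1)$. Fix $\delta\in(0,1)$. Polarization gives

$$\langle\gamma_i(\delta)-\gamma_i(0),\,\gamma_j(\delta)-\gamma_j(0)\rangle=o(1).$$

Each of these chords, divided by $\delta$, lies within $C\sqrt\delta+o(1)$ of the corresponding tangent at zero. Hence $|\langle\gamma_i'(0),\gamma_j'(0)\rangle|\le C\sqrt\delta+o(1)$. As $\delta$ is arbitrary, the second bound in (9) follows.
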